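# Boundary crossing by moving sums: the decay rate up to an error $L^{-3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that the moving sums of $L$ i.i.d. random variables stay below a barrier decays exponentially in time. The rate of this decay controls both the boundary crossing probability and the average run length. For every density dominated by a two-sided exponential, and every fixed standardised barrier, we determine the rate with error $L^{-3+o(1)}$ as $L\to\infty$. The answer is the power series solution of one explicit equation, which involves only the characteristic function of the summands. Its first-order term gives the correct barrier shift and a skewness correction. For normal random variables we evaluate all six terms in closed form.

## 1 Introduction: Statement of the problem

Throughout, $\varepsilon_1,\varepsilon_2,\ldots$ are i.i.d. random variables (r.v.) with mean $0$, variance $1$ and a density $g$ satisfying
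$$g(x)\le Ce^{-c|x|}.\tag{1.1}$$
This covers the standardised normal, uniform, Laplace and exponential laws. Put $S_{m,L}=\varepsilon_{m+1}+\dots+\varepsilon_{m+L}$ and fix a real $h$. Positive constants $c,C$ may depend on $g$ and $h$ and may change from line to line. We consider three characteristics of the moving sums.

(a) The boundary crossing probability (BCP) $\mathcal P_L(M,h)=\Pr(\max_{0\le m\le M}S_{m,L}\ge h\sqrt L)$.

(b) The average run length ${\rm ARL}=\mathbb E\min\{m\ge0:S_{m,L}\ge h\sqrt L\}$.

(c) The decay rate per window,
$$\Lambda_L(h)=-\lim_{M\to\infty}\frac LM\log\big(1-\mathcal P_L(M,h)\big).$$

The third controls the other two, by a classical argument (cf. [10]). Let $a_m$ be the probability that the first $m$ sums lie below the barrier. Harris' inequality gives $a_{m+m'}\ge a_ma_{m'}$, and independence gives $a_{m+m'+L-1}\le a_ma_{m'}$. Hence the limit exists and, for every $M$,
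$$e^{-\Lambda_L(M+L)/L}\le1-\mathcal P_L(M,h)\le e^{-\Lambda_L(M+1)/L},\qquad \frac L{\Lambda_L}-L\le{\rm ARL}\le\frac L{\Lambda_L}.\tag{1.2}$$

The standard long-horizon approximations are, in effect, estimates of $\Lambda_L$. Glaz and coauthors [6, 7] use a ratio of integrals of dimensions $2L+1$ and $L+1$. For normal r.v., Noonan and Zhigljavsky [13] use an eigenvalue of a one-step Markov kernel, corrected for discrete time by Siegmund's method [18]. In [14] they move the barrier in Shepp's continuous-time formula [17] by $0.82/\sqrt L$. The corrections in [13, 14] are supported by simulation rather than by error bounds.

It is known that $e^{-\Lambda_L/L}$ is an eigenvalue of an operator in $L-1$ variables, and it has been computed in several cases with $L=2$ [2, 12]. The continuous-time rate, Shepp's constant, was shown to exist in [11] and was evaluated numerically in [15]. High-order corrected diffusion approximations are available for a single random walk [3, 4].

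Theorem 1 below gives $\Lambda_L(h)$ through the order $L^{-5/2}$, with error $L^{-3+o(1)}$, for every law satisfying (1.1) and every fixed $h$. We do not treat barriers $h$ that grow with $L$, and we do not refine the bounded prefactor left open by (1.2).

The proof cuts the path into pieces of length $L$, as Shepp did. The pieces form random walks that must remain ordered. They can jump over one another, so the reflection principle behind Shepp's formula fails. Instead we solve the encounters of two walks exactly and show that encounters of three contribute only $L^{-3+o(1)}$.

Several ideas come from the theory of one-dimensional gases.

- Our trial functions are those of the asymptotic Bethe ansatz [20], with boundary layers added.
- Equation (2.6) is of the Yang–Yang type [22]. Closely related formulas describe correlation lengths of Bose gases [9, 16].
- For the ground state energy of a dilute gas, the first correction was related rigorously to two-body scattering in [1]. The size of three-body effects for fermions is discussed in [21].

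No result of these works is used in the proofs.

Section 2 states the results, and Section 3 passes to ordered walks on a circle. Section 4 contains the main estimate. Sections 5 and 6 deduce the theorem, and Section 7 compares it with published simulations. Two lemmas and the corollaries are proved in the appendices.

## 2 Formulation of the results

### 2.1 The phase of two random walks

Let $\chi(k)=\mathbb Ee^{-ik\varepsilon_1}$. For small complex $k,k'$ put $p=(k+k')/2$, $\xi=(k-k')/2$ and
$$V(t)=\frac{\chi(k)\chi(k')-\chi(p+t)\chi(p-t)}{t^2-\xi^2},\qquad 
\Theta(k,k')=-\frac{k-k'}\pi\int_0^\infty\log\frac{V(t)}{V(\xi)}\,\frac{dt}{t^2-\xi^2}.\tag{2.1}$$
The function $\Theta$ is antisymmetric and, by Lemma 2 below, analytic near the origin. Its linear part is $\omega(k-k')$, where
$$\omega=-\frac1\pi\int_0^\infty t^{-2}\log\frac{1-|\chi(t)|^2}{t^2}\,dt .$$

### 2.2 The continuous-time term

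For $z>0$ put $\mu=h^2/2-\log z$, $x=h+ik$ and
$$y_0(k)=ze^{ihk-k^2/2}=e^{-\mu+x^2/2},\qquad d\nu_0=\frac1{2\pi i}\,d\log(1-y_0).$$
The zeros of $1-y_0$ are given by $x^2\in2\mu+4\pi i\mathbb Z$. Let $\Gamma$ be a horizontal line in the $k$-plane, oriented from left to right, on which
$${\rm Re}\sqrt{2\mu}<{\rm Re}\,x<{\rm Re}\sqrt{2\mu+4\pi i}.$$
Define $m_j(\mu)=\int_\Gamma x^j\,d\nu_0$ for $j\ge-1$. If $y_0$ is replaced by $y_0e^{\tau v}$, with $v$ a polynomial and $\tau$ a formal variable, then integration by parts gives
$$\frac d{d\tau}\Big|_{\tau=0}\int_\Gamma x\,d\nu=-\int_\Gamma\frac vx\,d\nu_0 .\tag{2.2}$$
In particular $m_1'=m_{-1}$.

**Lemma 1.** *The functions $m_j$ are real analytic on $\mathbb R$, and $m_{2r}=(2\mu)^r$. For $r\ge0$,*
$$m_{2r+1}(\mu)=(2\mu)^{r+1/2}+\frac{(-1)^r(2r+1)!!}{\sqrt{2\pi}}\sum_{l\ge1}\frac{e^{-l\mu}}{l^{r+3/2}}\qquad(\mu>0),\tag{2.3}$$
$$m_{2r+1}(\mu)=\frac{(-1)^r(2r+1)!!}{\sqrt{2\pi}}\sum_{l\ge0}\zeta\big(r+\tfrac32-l\big)\frac{(-\mu)^l}{l!}\qquad(|\mu|<2\pi),\tag{2.4}$$
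*where $\zeta$ is the Riemann zeta function. Moreover, $m_1'>0$ and $m_1$ maps $\mathbb R$ onto $\mathbb R$.*

*Proof.* Analyticity holds because $\Gamma$ can be kept fixed locally in $\mu$. For $\mu>0$ move $\Gamma$ to the line $x=it$, crossing the zero $x=\sqrt{2\mu}$. For $j\ge0$ this gives
$$m_j=(2\mu)^{j/2}-\frac j{2\pi}\int_{\mathbb R}(it)^{j-1}\log(1-e^{-\mu-t^2/2})\,dt .$$
The integral term vanishes for even $j$ and yields (2.3) for odd $j$. The standard expansion of the polylogarithm at $1$ turns (2.3) into (2.4).

The same shift gives
$$m_1'(\mu)=\frac1{2\pi}\int_{\mathbb R}\Big(\frac1{\mu+t^2/2}-\frac1{e^{\mu+t^2/2}-1}\Big)dt,\tag{2.5}$$
first for $\mu>0$ and then, by analyticity, for all real $\mu$. The integrand is positive and decreasing in $\mu$, so $m_1$ is strictly increasing and concave. By (2.3) it is unbounded above. ∎

Let $\mu(h)$ be the solution of $m_1(\mu)=h$, and put
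$$\Lambda(h)=h^2/2-\mu(h),\qquad z_0=e^{\Lambda(h)}.$$

### 2.3 The main theorem

Let $e_\delta(k)=\exp\{ihk+\delta^{-2}\log\chi(\delta k)\}$. Consider the equation
$$y(k)=z\,e_\delta(k)\exp\Big\{i\int_\Gamma\Theta(\delta k,\delta k')\,d\nu(k')\Big\},\qquad d\nu=\frac1{2\pi i}\,d\log(1-y),\tag{2.6}$$
in formal power series in $\delta$. Since $\Theta(\delta k,\delta k')=O(\delta)$, it determines $y$ recursively, starting from $y_0$. The coefficients of $y/y_0$ are polynomials in $k$. Put
$$\Pi(z,\delta)=-i\int_\Gamma k\,d\nu(k).$$
By Lemma 1, the function $\Pi(z,0)=h-m_1(h^2/2-\log z)$ is negative on $(0,z_0)$ and has a simple zero at $z_0$. Hence there is a unique formal series $z(\delta)$ with $z(0)=z_0$ and
$$\Pi(z(\delta),\delta)=0.\tag{2.7}$$

**Theorem 1.** *Assume (1.1), fix $h\in\mathbb R$, and write $\log z(\delta)=\sum_jc_j\delta^j$. Then, as $L\to\infty$,*
$$\Lambda_L(h)=\sum_{j=0}^5c_jL^{-j/2}+O\big(L^{-3+o(1)}\big).$$

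By (1.2) and Donsker's theorem, the leading term $c_0=\Lambda(h)$ is Shepp's constant. In the corollaries, $\mu=\mu(h)$ and $\mu'=1/m_1'(\mu)$.

**Corollary 1.** *Under (1.1), for fixed $h$,*
$$\Lambda_L(h)=\Lambda\Big(h+\frac\omega{\sqrt L}\Big)+\frac{\mathbb E\varepsilon_1^3}{6\sqrt L}\,(2\mu\mu'-h^3)+O(L^{-1}).$$

**Corollary 2.** *Let the $\varepsilon_j$ be normal. Put*
$$\omega_1=-\frac{\zeta(1/2)}{\sqrt\pi}\approx0.82392,\quad\omega_3=-\frac{\zeta(-1/2)}{12\sqrt\pi}\approx0.009774,\quad\omega_5=-\frac{\zeta(-3/2)}{160\sqrt\pi}\approx0.0000899,$$
$$\Delta_3(h)=(8\mu-3h^2)\mu'-m_3(\mu),\qquad\Delta_5(h)=m_5(\mu)-\big(64\mu^2-15h\,m_3(\mu)\big)\mu' ,$$
*and $h_L=h+\omega_1/\sqrt L$. Then, for fixed $h$,*
$$\Lambda_L(h)=\Lambda(h_L)+\frac{\omega_3\Delta_3(h_L)}{L^{3/2}}+\frac{\omega_5\Delta_5(h_L)}{L^{5/2}}+O\big(L^{-3+o(1)}\big).\tag{2.8}$$

Thus, for normal r.v., the barrier shift of [14] (before rounding) gives the rate correctly at the orders $L^{-1/2}$ and $L^{-1}$, and (2.8) identifies its error.

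## 3 Moving sums as ordered random walks on a circle

In Sections 3–5, $\delta=L^{-1/2}$ unless stated otherwise.

### 3.1 A determinant which vanishes at $e^{\Lambda_L}$

Equip $\mathbb R^L$ with the law of $(\varepsilon_1,\dots,\varepsilon_L)$. Let $\mathcal T$ be the operator on $L^2$ with kernel
$$\mathcal T(v,v')=\mathbf 1\Big\{\sum_{j>r}v_j+\sum_{j\le r}v'_j<h\sqrt L\ \text{ for }0\le r<L\Big\}.$$
Then $\langle1,\mathcal T^n1\rangle=a_{nL}$. Since $0\le\mathcal T\le1$, we have $\|\mathcal T^{n+2}\|\le a_{nL}\le\|\mathcal T^n\|$. So the spectral radius of $\mathcal T$ is $e^{-\Lambda_L}$.

For $n\ge2$, the trace $t_n={\rm tr}\,\mathcal T^n$ is the probability that all moving sums of the periodic extension of $\varepsilon_1,\dots,\varepsilon_{nL}$ lie below the barrier. The Hilbert–Schmidt norm of $\mathcal T$ is at most $1$. Therefore [19, Ch. 9] the regularised determinant
$$D_L(z)=\det{}_2(I-z\mathcal T)=\exp\Big(-\sum_{n\ge2}\frac{t_nz^n}n\Big)$$
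is entire, its zeros are the reciprocals of the nonzero eigenvalues, and
$$|D_L(z)|\le e^{|z|^2/2}.\tag{3.1}$$
As $t_n\ge0$, Pringsheim's theorem shows that, if $D_L$ has zeros, then *$e^{\Lambda_L}$ is its smallest positive zero*.

### 3.2 The traces in terms of $n$ walks

For $s>0$ put $R=s\sqrt L$ and
$$W=\{x\in\mathbb R^n:x_1<\dots<x_n<x_1+R\},\qquad\sigma x=(x_2,\dots,x_n,x_1+R).$$
The gaps are $u_a=x_{a+1}-x_a$, where $x_{n+1}=x_1+R$. Their indices are read modulo $n$.

For real $\phi$, let $\mathcal H$ be the Hilbert space of functions that vanish outside $W$ and satisfy $f(\sigma x)=(-1)^{n-1}e^{i\phi}f(x)$. Here $\|f\|^2$ is the mean of $|f|^2$ over $W/\sigma$, and inner products are linear in the second argument. Define
$$Pf(x)=\mathbf 1_W(x)\,\mathbb Ef(x+\eta),\qquad\eta=(\delta h-\varepsilon_1,\dots,\delta h-\varepsilon_n).$$
By (1.1), the kernel of $P$ on $W/\sigma$ is bounded by $C^n$ when $R\ge1$. Hence $\|P\|_{HS}^2\le(CR)^n$.

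We claim that
$$\frac{t_n}n=(-1)^{n-1}\int_0^\infty\frac{ds}s\int_0^{2\pi}\frac{d\phi}{2\pi}\,e^{-i\phi}\,{\rm tr}\,P^L.\tag{3.2}$$
Let $X_j=\sum_{l=1}^j(\delta h-\varepsilon_l)$, with the $\varepsilon_l$ extended periodically. The event defining $t_n$ is that $X_{j+L}>X_j$ for all $j$. Put $R=X_{nL}$ and $x_a(r)=X_{(a-1)L+r}$. Then $x(L)=\sigma x(0)$, and the event says that $x(r)\in W$ for $0\le r\le L$.

Let $p_L$ be the $L$-step density of the walk killed outside $W$. We obtain
$$t_n=\int_0^\infty dR\int_{x\in W,\ x_1=0}p_L(x,\sigma x)\,dx_2\cdots dx_n .$$
The map $\sigma$ moves the centre of mass by $R/n$. So the inner integral equals $(n/R)\int_{W/\sigma}p_L(x,\sigma x)\,dx$. Finally,
$${\rm tr}\,P^L=\sum_{m\in\mathbb Z}\big((-1)^{n-1}e^{i\phi}\big)^m\int_{W/\sigma}p_L(x,\sigma^mx)\,dx,$$
and (3.2) follows.

### 3.3 The relevant range of parameters

We shall work in the range
$$2\le n\le n_L:=\frac{\log L}{(\log\log L)^{1/2}},\qquad\frac1{\log L}\le s\le s_L:=\frac{\log L}{(\log\log L)^{1/8}}.\tag{3.3}$$
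We write $X\preceq Y$ if $|X|\le L^{o(1)}Y$ uniformly in (3.3) and in $\phi$. Thus $C^n$, $e^{Cs}$ and powers of $\log L$ are all $\preceq1$. A quantity is *negligible* if it is uniformly $O(L^{-m})$ for every $m$.

For $n\le n_L$, the values of $s$ outside (3.3) make a negligible contribution to (3.2). For large $s$, Chernoff's bound gives $\Pr(X_{nL}>s_L\sqrt L)\le e^{-cs_L^2/n_L}$. If $s<1/\log L$, the random walk $u_1(r)$ must stay in an interval of length $\sqrt L/\log L$ for $L$ steps. Splitting these steps into $\lfloor\log^2L\rfloor$ blocks and using the central limit theorem bounds this probability by $e^{-c\log^2L}$.

## 4 Approximating the trace of $P^L$

### 4.1 Two walks

**Lemma 2.** *The function $\Theta$ is analytic for $|k|,|k'|<c$. There is a function $B(u;k',k)$ of $u>0$, analytic for these $k,k'$ and satisfying $|B|\le C(|k|+|k'|)e^{-cu}$, with the following property. Put $u=x_2-x_1$ and*
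$$\psi(x_1,x_2)=\mathbf 1\{u>0\}\Big[e^{\frac i2\Theta(k,k')}e^{i(k'x_1+kx_2)}\big(1+B(u;k',k)\big)-(k\leftrightarrow k')\Big].$$
*Then $\mathbb E\psi(x_1-\varepsilon_1,x_2-\varepsilon_2)=\chi(k)\chi(k')\psi(x_1,x_2)$ whenever $u>0$.*

The proof is in Appendix A.

### 4.2 The Bethe equations

A *mode* is a vector $q=(q_1<\dots<q_n)$ with all $q_a\in(2\pi\mathbb Z+\phi)/s$. The functions
$$\Phi_q(x)=(n!)^{-1/2}\det[e^{i\delta q_ax_b}]_{a,b=1}^n,\qquad x\in W,$$
form an orthonormal basis of $\mathcal H$. For $n\ge2$ and $\tau>0$,
$$|q|^2\ge\frac{2\pi^2}{s^2},\qquad\sum_qe^{-\tau|q|^2}\le\frac{(1+s/\sqrt\tau)^n}{n!}\le e^{1+s/\sqrt\tau}.\tag{4.1}$$

Fix a large constant $A$, and call $q$ *low* if $|q|^2\le A\log L$. The number $N$ of low modes is at most $L^{A\tau}e^{1+s/\sqrt\tau}$ for every $\tau>0$. Since $s=o(\log L)$, this gives $N\preceq1$.

Given $q$, define $k$ by
$$k_a+\frac1s\sum_{b=1}^n\Theta(\delta k_a,\delta k_b)=q_a,\qquad a=1,\dots,n.\tag{4.2}$$
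For the moment allow any $n$, any $s>0$ and any $q\in\mathbb C^n$, and put $\Xi=(1+n+1/s+|q|)^5$. For complex $|\delta|\le c/\Xi$, the contraction principle gives a unique solution with $\max_a|k_a-q_a|\le1$. It is analytic in $\delta$ and satisfies
$$|k_a-q_a|\le C|\delta|n(1+|q|)/s,\qquad\sum_ak_a=\sum_aq_a .$$
Consequently $\sum_a\log e_\delta(k_a)=\sum_a(ihq_a-q_a^2/2)+O(|\delta|\Xi)$. Cauchy's estimates give
$$\prod_ae_\delta(k_a)=e^{\sum_a(ihq_a-q_a^2/2)}\Big[\sum_{j=0}^5b_j(q,1/s)\delta^j+O(|\delta\Xi|^6)\Big],\qquad|b_j|\le C\Xi^j,\tag{4.3}$$
where the $b_j$ are polynomials, symmetric in $q$, and $b_0=1$.

Return to $\delta=L^{-1/2}$. For a low mode $\Xi\preceq1$, and we put
$$\lambda_q=\prod_ae^{i\delta^2hk_a}\chi(\delta k_a),\qquad\text{so that}\qquad\lambda_q^L=\prod_ae_\delta(k_a).$$
By (4.1) and (4.3), $|\lambda_q|\le1$ for large $L$.

### 4.3 Approximate eigenfunctions

For a low mode $q$ and $x\in W$ define
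$$\Psi_q(x)=\frac1{\sqrt{n!}}\sum_\pi{\rm sgn}(\pi)\,F(\delta k_\pi;x)\,e^{i\delta\sum_ak_{\pi(a)}x_a},$$
$$F(w;x)=\prod_{a<b}e^{\frac i2\Theta(w_b,w_a)}\prod_{a=1}^n\big(1+B(u_a;w_a,w_{a+1})\big).$$
Here $\pi$ runs over permutations, $k_\pi=(k_{\pi(1)},\dots,k_{\pi(n)})$ and $w_{n+1}=w_1$.

Replace $x$ by $\sigma x$ and $w$ by $(w_2,\dots,w_n,w_1)$. This multiplies a term of the sum by $(-1)^{n-1}\exp\{iRw_1+i\sum_b\Theta(w_1,w_b)\}$, which equals $(-1)^{n-1}e^{i\phi}$ by (4.2). Thus $\Psi_q\in\mathcal H$.

Let $\ell=\log^2L$. Let $\mathcal B\subset W$ be the set where some two consecutive gaps are both at most $2\ell$; it is empty if $n=2$. The gaps are uniformly distributed on a simplex, so the relative measure of $\mathcal B$ is at most $n^3(2\ell/R)^2\preceq\delta^2$.

**Lemma 3.** *Let $q$ be low and $r_q=P\Psi_q-\lambda_q\Psi_q$. Then $\sup|\Psi_q-\Phi_q|\preceq\delta$. On $\mathcal B$ we have $|\Psi_q|+|r_q|\preceq\delta^3$. Outside $\mathcal B$, $r_q$ is negligible.*

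*Proof.* Since $\sum k_a$ is real, $|\Psi_q|$ is invariant under a common translation of the coordinates. So we may take $x_1=0$. Then $|e^{i\delta k_ax_b}-e^{i\delta q_ax_b}|\preceq\delta$.

The function $F(\cdot\,;x)$ equals $1$ at the origin and is bounded by $C$ on the polydisc of radius $\varrho=c/(n^2\ell)$. Expand it in monomials $w^\alpha$; the coefficients are at most $C\varrho^{-|\alpha|}$. In $\Psi_q$, the monomial $w^\alpha$ produces
$$(n!)^{-1/2}\det\big[(\delta k_a)^{\alpha_b}e^{i\delta k_ax_b}\big].\tag{4.4}$$
By Hadamard's inequality, this is at most $C^n(\delta\max|k_a|)^{|\alpha|}$. There are at most $n^j$ monomials of degree $j$. Hence, for fixed $j$, the terms with $|\alpha|\ge j$ contribute $\preceq\delta^j$. Take $j=1$, and in the term $\alpha=0$ replace $k$ by $q$ one column at a time. This proves the first assertion.

Now suppose that two consecutive gaps are at most $3\ell$. After applying a power of $\sigma$, they are $u_1$ and $u_2$. Absorb the factors $e^{iw_b(x_b-x_1)}$, $b=2,3$, into $F$, which remains bounded on the same polydisc. The first three columns of (4.4) become $(\delta k_a)^{\alpha_b}e^{i\delta k_ax_1}$. The determinant vanishes unless $\alpha_1,\alpha_2,\alpha_3$ are distinct, and this forces $|\alpha|\ge3$. Hence $\Psi_q(x)\preceq\delta^3$.

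With probability $1-O(ne^{-c\ell})$, one step changes every gap by at most $\ell$. This gives the bound for $r_q$ on $\mathcal B$.

Finally let $x\notin\mathcal B$ and $J=\{a:u_a\le2\ell\}$. The pairs $\{a,a+1\}$, $a\in J$, are disjoint, and we may assume that $n\notin J$. Define $\Psi^J$ on $\mathbb R^n$ by replacing the second product in $F$ with $\prod_{a\in J}\mathbf 1\{u_a>0\}(1+B(u_a;w_a,w_{a+1}))$. By the decay of $B$ and (1.1),
$$|\Psi_q(x)-\Psi^J(x)|+\mathbb E|\Psi_q(x+\eta)-\Psi^J(x+\eta)|\le n!\,C^ne^{-c\ell},$$
which is negligible.

Group the permutations that differ by transpositions within the pairs. The phases between a pair and all other coordinates are unchanged by such a transposition. So $\Psi^J$ is a linear combination of products of plane waves and of the functions of Lemma 2, in disjoint sets of variables. The coordinates of $\eta$ are independent, and therefore $\mathbb E\Psi^J(x+\eta)=\lambda_q\Psi^J(x)$ exactly. ∎

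The adjoint $P^*$ is obtained by replacing $(\varepsilon,h)$ with $(-\varepsilon,-h)$. This conjugates the Taylor coefficients of $\chi$ and $\Theta$, and hence conjugates $k$ and $\lambda_q$. We obtain functions $\Psi_q^*$ and $r_q^*=P^*\Psi_q^*-\bar\lambda_q\Psi^*_q$ which also satisfy Lemma 3. In particular,
$$\|r_q\|+\|r_q^*\|\preceq\delta^4,\qquad\langle\Psi_q^*,r_{q'}\rangle\preceq\delta^8.\tag{4.5}$$

### 4.4 The trace

A function $f\in\mathcal H$ is quasi-periodic under $\sigma^n$, the translation by $(R,\dots,R)$. Take its Fourier transform on the cylinder $\mathbb R^n/\sigma^n$. Let $|\hat f|^2(dw)$ be the resulting measure on frequencies $w\in\mathbb R^n$, normalised to have mass $\|f\|^2$. Put
$$\mathcal E(f)=\int\min(|w|^2,1)\,|\hat f|^2(dw).$$

**Lemma 4.** *With constants independent of $n,s,\phi$ and $L$:*

*(a) both $|\langle f,Pf\rangle|$ and $\|Pf\|^2$ are at most $\|f\|^2-c\,\mathcal E(f)$;*

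*(b) $\|f\,\mathbf 1\{\min_au_a\le d\}\|^2\le4nd^2\mathcal E(f)$ for $d\ge1$;*

*(c) $\sum_q\min(\delta^2|q|^2,1)\,|\langle\Phi_q,f\rangle|^2\le C\mathcal E(f)$.*

The proof is in Appendix B.

**Proposition 1.** *If $A$ is large enough, then ${\rm tr}\,P^L-\sum_{q\ \rm low}\lambda_q^L\preceq\delta^6$.*

*Proof.* *Step 1: a perturbation of finite rank.* Let $G_{qq'}=\langle\Psi_q^*,\Psi_{q'}\rangle$ for low $q,q'$. By Lemma 3, $\|G-I\|\preceq\delta$. Define
$$\tilde Pf=Pf-\sum_{q,q'}r_q\,(G^{-1})_{qq'}\langle\Psi^*_{q'},f\rangle.$$
Then $\tilde P\Psi_q=\lambda_q\Psi_q$ and $\|\tilde P-P\|\preceq\delta^4$. For small $z$,
$$\sum_{m\ge1}\frac{z^m}m\,{\rm tr}(P^m-\tilde P^m)=\log\det\big(I+zG^{-1}K(z)\big),\qquad K_{qq'}(z)=\langle\Psi_q^*,(I-zP)^{-1}r_{q'}\rangle.\tag{4.6}$$

Apply Lemma 4(b) with $d=2\ell$ on $\mathcal B$ and with $d=R$ outside it. Together with Lemma 3 this gives, for every $f\in\mathcal H$,
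$$|\langle r_q,f\rangle|+|\langle r^*_q,f\rangle|\preceq\delta^4\mathcal E(f)^{1/2}.$$
Let $|z|<1$ and $f=(I-zP)^{-1}r_{q'}$. By Lemma 4(a),
$$c\,\mathcal E(f)\le{\rm Re}\langle f,(I-zP)f\rangle={\rm Re}\langle f,r_{q'}\rangle ,$$
so $\mathcal E(f)^{1/2}\preceq\delta^4$. Using (4.5), we obtain
$$(1-z\lambda_q)K_{qq'}(z)=\langle\Psi_q^*,r_{q'}\rangle+z\langle r_q^*,f\rangle\preceq\delta^8.$$

Thus $\|K(z)\|\preceq\delta^6$ for $|z|\le1-1/L$, and the right side of (4.6) is analytic there. On the circle $|z|=1-1/L$, the integral of $|1-z\lambda_q|^{-1}$ is $O(\log L)$. Cauchy's formula for the coefficient of $z^L$ now gives
$${\rm tr}(P^L-\tilde P^L)\preceq L\delta^8=\delta^6.$$

*Step 2: the remaining spectrum.* The span $\mathcal V$ of the $\Psi_q$ is invariant under $\tilde P$. Hence
$${\rm tr}\,\tilde P^L=\sum_{q\ \rm low}\lambda_q^L+{\rm tr}\,Q^L,$$
where $Q$ is the compression of $\tilde P$ to $\mathcal V^\perp$.

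If $f\perp\mathcal V$, Lemma 3 gives $\sum_{q\ \rm low}|\langle\Phi_q,f\rangle|^2\le\frac12\|f\|^2$. By Lemma 4(c), $\mathcal E(f)\ge cAL^{-1}\log L\,\|f\|^2$. Lemma 4(a) then yields $\|Q\|\le1-cAL^{-1}\log L$, with $c$ independent of $A$.

Write $\mathsf s_j$ for singular values. Since $\tilde P-P$ has rank at most $N$, we have $\mathsf s_{j+N}(Q)\le\mathsf s_j(P)$. Therefore
$$|{\rm tr}\,Q^L|\le\sum_j\mathsf s_j(Q)^L\le L^{-cA/2}\Big(N+\sum_j\mathsf s_j(P)^{L/2}\Big).$$
By Lemma 4(a) and (c), $P^*P$ is dominated by the operator that is diagonal in the basis $\Phi_q$ with entries $1-c\min(\delta^2|q|^2,1)$. The min–max principle and (4.1) give
$$\sum_j\mathsf s_j(P)^{L/2}\le\sum_qe^{-c|q|^2}+e^{-cL}\|P\|_{HS}^2\preceq1.$$
It remains to take $A$ large. ∎

## 5 Expansion of the determinant

For $0\le j\le5$ define the following quantities, which do not depend on $L$:
$$Z_{n,j}(s)=(-1)^{n-1}\int_0^{2\pi}\frac{d\phi}{2\pi}e^{-i\phi}\sum_qe^{\sum_a(ihq_a-q_a^2/2)}b_j(q,1/s),\qquad t_{n,j}=n\int_0^\infty Z_{n,j}(s)\frac{ds}s .$$
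The integrand defining $Z_{n,j}$ is entire and $2\pi$-periodic in $\phi$. Shift $\phi$ by $-is^2/n$, so that each $q_a$ moves by $-is/n$. Then (4.1) and (4.3) give, for all $n\ge2$ and $s>0$,
$$|Z_{n,j}(s)|\le C(n+s+1/s)^C\exp\Big(Cs-\frac{s^2}{2n}-\frac1{s^2}\Big).\tag{5.1}$$
Hence $|t_{n,j}|\le C^n$. For $n\le n_L$, the part of the integral outside (3.3) is negligible. Within (3.3), the modes that are not low contribute $\preceq L^{-A/4}$. Combining (3.2), Proposition 1 and (4.3), we get
$$t_n-\sum_{j=0}^5t_{n,j}\delta^j\preceq\delta^6\qquad(2\le n\le n_L).\tag{5.2}$$

The function $\exp\big(-\sum_{n\ge2}\sum_{j\le5}t_{n,j}\delta^jz^n/n\big)$ is analytic and bounded for complex $|z|\le c$, $|\delta|\le1$. Write it as $\sum_{n,j}d_{n,j}z^n\delta^j$, and put $D^{(j)}(z)=\sum_nd_{n,j}z^n$.

**Proposition 2.** *The functions $D^{(0)},\dots,D^{(5)}$ are entire. Uniformly on compact subsets of $\mathbb C$,*
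$$D_L(z)=\sum_{j=0}^5D^{(j)}(z)L^{-j/2}+O\big(L^{-3+o(1)}\big).$$

*Proof.* Let $d_n(L)$ be the Taylor coefficients of $D_L$. The $n$th coefficient of $\exp(-\sum t_mz^m/m)$ is a polynomial in $t_2,\dots,t_n$. On the set $|t_m|\le C^m$, its Lipschitz constant grows at most exponentially in $n$. So (5.2) gives
$$d_n(L)-\sum_{j\le5}d_{n,j}L^{-j/2}\preceq L^{-3}\qquad(n\le n_L).\tag{5.3}$$
Also, (3.1) gives $|d_n(L)|\le(e/n)^{n/2}$ for every $L$.

For large $n$ put $L_0=\lceil n^{n/10}\rceil$. Apply (5.3) with $L=m^2L_0$, $m=1,\dots,6$; all these values satisfy $n\le n_L$. Inverting a fixed Vandermonde matrix, we find for $j\le5$
$$|d_{n,j}|\le CL_0^{5/2}\big[(e/n)^{n/2}+L_0^{-11/4}\big]\le C^nn^{-n/40}.$$
Thus the $D^{(j)}$ are entire. Since $n_L\log n_L/\log L\to\infty$, the terms with $n>n_L$ in $D_L$ and in the $D^{(j)}$ are negligible on compact sets. The other terms are covered by (5.3). ∎

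## 6 Summation over the modes and proof of Theorem 1

In this section $\delta$ is a formal variable, and identities are taken modulo $\delta^6$. For a function $Y$ of a mode of any size, put
$$\langle\!\langle Y\rangle\!\rangle=\sum_{n\ge1}(-1)^{n-1}\int_0^{2\pi}\frac{d\phi}{2\pi}\,e^{-i\phi}\sum_qY(q).$$

### 6.1 Summation without the phase

**Lemma 5.** *Let $y(k)=y_0(k)(1+\sum_{l\le d}\tau_lk^l)$, where $z$ lies in a small complex neighbourhood of a positive number and the $\tau_l$ are small. Put $d\nu=\frac1{2\pi i}d\log(1-y)$. Then, uniformly for $s\ge1$,*
$$\Big\langle\!\Big\langle\prod_ay(q_a)\Big\rangle\!\Big\rangle=\exp\Big(-is\int_\Gamma k\,d\nu\Big)\big(1+O(e^{-cs})\big).$$

*Proof.* With $\kappa_j=(2\pi j+\phi)/s$, the left side equals
$$-\int_0^{2\pi}\frac{d\phi}{2\pi}\,e^{-i\phi}\prod_{j\in\mathbb Z}\big(1-y(\kappa_j)\big).$$
Shift $\phi$ vertically so that the $\kappa_j$ lie on $\Gamma$. Then $\vartheta(k)=(sk-\phi)/2\pi$ is real on $\Gamma$. The function $1-y$ has no zeros in a strip around $\Gamma$, and its winding number $\int_\Gamma d\nu$ equals $m_0=1$. Hence
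$$1-y(\kappa_j)=\exp\Big(2\pi i\int_\Gamma\big[\mathbf 1\{j>\vartheta(k)\}-\mathbf 1\{j\ge0\}\big]d\nu(k)\Big).$$
The square brackets sum over $j$ to $-\vartheta-\frac12+(\{\vartheta\}-\frac12)$, where $\{\vartheta\}$ is the fractional part. Moving $\Gamma$ within the strip gives $\int e^{2\pi im\vartheta}d\nu=O(e^{-c|m|s})$. So the Fourier series of $\{\vartheta\}-\frac12$ contributes $O(e^{-cs})$. The product therefore equals $-e^{i\phi}\exp(-is\int k\,d\nu)(1+O(e^{-cs}))$. ∎

Write $\simeq$ if each coefficient of the difference of two formal series is analytic in $z$ and is $O(e^{s({\rm Re}\,\Pi(z,0)-c)})$ for $s\ge1$, locally uniformly near the positive axis. By Cauchy's estimates in $\tau$, Lemma 5 holds in the sense of $\simeq$ whenever $y/y_0$ is a formal series with constant term $1$ and coefficients polynomial in $k$.

### 6.2 Restoring the phase

**Proposition 3.** *We have*
$$\sum_{n\ge1}\sum_{j\le5}z^n\delta^jZ_{n,j}(s)\simeq e^{s\Pi(z,\delta)}\mathcal A,$$
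*where $\mathcal A=1+O(\delta)$ has coefficients that are polynomial in $1/s$ and analytic in $z$.*

*Proof.* Write $\Theta(\delta k,\delta k')=\sum_{l,m=0}^5\theta_{lm}k^lk'^m$, with $\theta_{lm}=O(\delta)$. Introduce formal variables $\alpha_0,\dots,\alpha_5$ and $\beta_0,\dots,\beta_5$. Let $k(q,\alpha)$ solve $k+\sum_l\alpha_lk^l=q$, and put
$$y_\beta(k)=ze_\delta(k)e^{\sum_m\beta_mk^m},\qquad Y(\alpha,\beta)=\prod_ay_\beta\big(k(q_a,\alpha)\big),\qquad\gamma_l(\alpha)=\frac1s\sum_{m,a}\theta_{lm}k(q_a,\alpha)^m.$$
The solution of (4.2) is $k_a=k(q_a,\alpha^*)$, where $\alpha^*=\gamma(\alpha^*)$. We therefore have to compute $\langle\!\langle Y(\alpha^*,0)\rangle\!\rangle$.

The Lagrange–Good inversion formula [5, 8] states that
$$Y(\alpha^*,0)=\sum_{\mathbf r\in\mathbb Z_{\ge0}^6}\frac1{\mathbf r!}\,\partial_\alpha^{\mathbf r}\big[\gamma^{\mathbf r}\mathcal J\,Y(\alpha,0)\big]_{\alpha=0},\qquad\mathcal J=\det(I-\partial\gamma/\partial\alpha).$$
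Multiplying $Y$ by $\sum_ak(q_a,\alpha)^m$ is the same as applying $\partial_{\beta_m}$. Hence
$$Y(\alpha^*,0)=e^{\mathcal D/s}[\mathcal JY]_{\alpha=\beta=0},\qquad\mathcal D=\sum_{l,m}\theta_{lm}\partial_{\alpha_l}\partial_{\beta_m}.\tag{6.1}$$

Let $\nu_\beta$ correspond to $y_\beta$. Lemma 5 and the formal substitution $q=k+\sum\alpha_lk^l$ give
$$\langle\!\langle Y\rangle\!\rangle\simeq e^{s\Omega_0},\qquad\Omega_0(\alpha,\beta)=-i\int_\Gamma\Big(k+\sum_l\alpha_lk^l\Big)d\nu_\beta(k).$$
The factor $\mathcal J=1+O(\delta)$ is a polynomial in expressions $s^{-1}\sum_af(q_a,\alpha)$, where the coefficients of $f$ are polynomials in $q_a$. Such an expression is inserted by multiplying each factor of $Y$ by $e^{\tau f}$ and applying $s^{-1}\partial_\tau$ at $\tau=0$. Hence $\langle\!\langle\mathcal JY\rangle\!\rangle\simeq e^{s\Omega_0}\mathcal A_0$, where $\mathcal A_0=1+O(\delta)$ has coefficients polynomial in $1/s$.

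Differentiation in $t$ shows that $e^{t\mathcal D/s}(e^{s\Omega_0}\mathcal A_0)=e^{s\Omega_t}\mathcal A_t$, where
$$\partial_t\Omega_t=\sum\theta_{lm}\,\partial_{\alpha_l}\Omega_t\,\partial_{\beta_m}\Omega_t,$$
$$\partial_t\mathcal A_t=\mathcal A_t\,\mathcal D\Omega_t+\sum\theta_{lm}\big(\partial_{\alpha_l}\Omega_t\,\partial_{\beta_m}\mathcal A_t+\partial_{\beta_m}\Omega_t\,\partial_{\alpha_l}\mathcal A_t\big)+s^{-1}\mathcal D\mathcal A_t .$$
Both equations are solved uniquely, order by order in $\delta$. The second shows that $\mathcal A_t$ keeps the stated form.

Since $\Omega_0$ is affine in $\alpha$, the first equation is solved by characteristics:
$$\Omega_t(\alpha,\beta)=\Omega_0(\alpha,\beta^*),\qquad\beta_m^*=\beta_m-it\sum_l\theta_{lm}\int_\Gamma k^l\,d\nu_{\beta^*}.$$
Take $t=1$ and $\beta=0$. By antisymmetry of $\Theta$,
$$\sum_m\beta_m^*k^m=i\int_\Gamma\Theta(\delta k,\delta k')\,d\nu_{\beta^*}(k').$$
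So $y_{\beta^*}$ solves (2.6), and $\Omega_1(0,0)=\Pi(z,\delta)$. Now apply (6.1). ∎

### 6.3 Proof of Theorem 1

Put $D(z,\delta)=\sum_{j\le5}D^{(j)}(z)\delta^j$. For small $z$, the definitions and (5.1) give
$$D(z,\delta)=\exp\Big(-\int_0^\infty\sum_{n\ge2}\sum_{j\le5}z^n\delta^jZ_{n,j}(s)\frac{ds}s\Big).\tag{6.2}$$
Because of the factor $1/n!$ in (4.1), both the integrand and its integral over $s\le1$ are entire in $z$. On $s\ge1$ we may add the term $n=1$. It also satisfies (5.1) there, so it changes the integral only by a linear function of $z$.

Recall that $\Pi(z,0)<0$ on $(0,z_0)$. By Proposition 3, the integral in (6.2) converges and is analytic near that interval. Hence (6.2) holds on $(0,z_0)$, and $D^{(0)}$ has no zero in $[0,z_0)$.

Near $z_0$, the error terms in Proposition 3 integrate to analytic functions. For the main term we use the identity
$$\int_1^\infty e^{s\Pi}s^{-1-r}ds=-\frac{\Pi^r}{r!}\log(-\Pi)+(\text{an entire function of }\Pi)$$
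and its derivatives in $\Pi$. To the left of $z_0$ this gives
$$\log D(z,\delta)=\tilde{\mathcal A}(z,\delta)\log(-\Pi(z,\delta))+E(z,\delta).$$
Here $\tilde{\mathcal A}=1+O(\delta)$, and all coefficients of $\tilde{\mathcal A}$ and $E$ are analytic at $z_0$.

For $j\ge1$, the coefficients of $\delta^j$ in $\log D$ and in $\log(-\Pi)$ are meromorphic at $z_0$. A first nonzero coefficient of $\tilde{\mathcal A}-1$ would therefore leave an unmatched logarithm. So $\tilde{\mathcal A}=1$, and
$$D(z,\delta)=-\Pi(z,\delta)\,e^{E(z,\delta)}\pmod{\delta^6}.\tag{6.3}$$
In particular, $z_0$ is a simple zero of $D^{(0)}$ and is its smallest positive zero.

By Proposition 2, $D_L\to D^{(0)}$ locally uniformly, together with derivatives. Thus the smallest positive zero of $D_L$, which is $e^{\Lambda_L}$, tends to $z_0$, and $|D_L'|\ge c$ near $z_0$.

Let $\hat z=\exp\sum_{j\le5}c_jL^{-j/2}$. By (2.7), (6.3) and Proposition 2, $D_L(\hat z)=O(L^{-3+o(1)})$. The mean value theorem gives $e^{\Lambda_L}=\hat z+O(L^{-3+o(1)})$. ∎

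## 7 Comparison with simulations

Theorem 1 gives no explicit constant, so this section is only an illustration. Let $\hat\Lambda$ be the right side of (2.8) without the remainder. Table 1 shows the two bounds for the BCP in (1.2), evaluated with $\hat\Lambda$ in place of $\Lambda_L$. The simulated values ($10^6$ runs) and the last row are taken from [14, Table 2].

**Table 1.** The BCP for normal r.v. with $L=5$ and $M=500$.

| $h$ | 2.5 | 3 | 3.5 | 4 |
|---|---|---|---|---|
| $1-e^{-\hat\Lambda(M+1)/L}$ | 0.8551 | 0.3769 | 0.0859 | 0.0131 |
| $1-e^{-\hat\Lambda(M+L)/L}$ | 0.8573 | 0.3793 | 0.0865 | 0.0132 |
| Simulation | 0.8554 | 0.3767 | 0.0857 | 0.0131 |
| Standard error | 0.0004 | 0.0005 | 0.0003 | 0.0001 |
| Approximation 3 of [14] | 0.8548 | 0.3739 | 0.0840 | 0.0126 |

Each simulated value is within one standard error of the interval given by the first two rows. For $h\ge3$, the shifted-barrier approximation is too low by five or six standard errors, and the $L^{-3/2}$ term of (2.8) accounts for the difference.

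The expansion is less accurate when the window is very short and the barrier is low. For $L=2$ and $h=0$ it gives $0.891$, while the exact rate is $2\log(\pi/2)\approx0.903$ [12].

## Appendices

### Appendix A: Proof of Lemma 2

We use the Wiener–Hopf method. One step of the two walks multiplies $e^{ip(x_1+x_2)-itu}$ by $\mathcal K(t)=\chi(p+t)\chi(p-t)$. Put $U(t)=(1+t^2)V(t)/\mathcal K(\xi)$. This function is even in $t$ and in $\xi$. It is analytic for $|{\rm Im}\,t|\le2c_0<1$ and small $p,\xi$.

At infinity, $U-1=O(|t|^{-2}+|\mathcal K(t)|)$. So $U-1$ tends to $0$ uniformly, by the Riemann–Lebesgue lemma, and is integrable on horizontal lines, by Plancherel's theorem. For $p=\xi=0$, $U$ is positive on $\mathbb R$. After decreasing $c_0$ and the range of $p,\xi$, we may therefore assume that ${\rm Re}\,U\ge c$. Define
$$\log U_+(t)=\frac1{2\pi i}\int_{\mathbb R-2ic_0}\frac{\log U(t')}{t'-t}\,dt'.$$
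Then $U(t)=U_+(t)U_+(-t)$. On the half-plane ${\rm Im}\,t\ge-c_0$, the functions $U_+^{\pm1}-1$ are bounded and belong to the Hardy class $H^2$.

Let
$$\hat\psi_0(t)=\frac{t+i}{(t^2-\xi^2)U_+(t)},\qquad\psi_0(u)=\frac1{2\pi}\int_{\mathbb R+ic_0}e^{-itu}\hat\psi_0(t)\,dt.$$
The function $\hat\psi_0$ is in $H^2$ above the line of integration, so $\psi_0(u)=0$ for $u<0$. The function
$$(\mathcal K(\xi)-\mathcal K(t))\hat\psi_0(t)=\mathcal K(\xi)\,\frac{U_+(-t)}{t-i}$$
is in $H^2$ below that line, so its inverse transform vanishes for $u>0$. Thus $e^{ip(x_1+x_2)}\psi_0(u)$ satisfies the required equation for $u>0$.

Move the line of integration to $\mathbb R-ic_0$. With $f(\xi)=(1+i\xi)/U_+(-\xi)$, we get for $u>0$
$$-2\xi\psi_0(u)=f(\xi)e^{i\xi u}-f(-\xi)e^{-i\xi u}-2\xi\psi_1(u),$$
where $\psi_1$ is the integral over the new line. It is analytic in $(p,\xi)$ and even in $\xi$. Since $\hat\psi_0(t)-1/(t+i)$ is integrable on that line, $\psi_1$ is continuous for $u>0$ and $|\psi_1(u)|\le Ce^{-c_0u}$.

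Take $B(u;k',k)=-\xi\psi_1(u)e^{-i\xi u}/f(\xi)$, and divide the solution by $\sqrt{f(\xi)f(-\xi)}$. It remains to check that $\log(f(\xi)/f(-\xi))=i\Theta(k,k')$, which also proves that $\Theta$ is analytic. We have
$$\log\frac{f(\xi)}{f(-\xi)}=2i\arctan\xi+\frac\xi{\pi i}\int_{\mathbb R-2ic_0}\frac{\log U(t)}{t^2-\xi^2}\,dt .$$
Subtracting $\log U(\xi)$ in the numerator does not change the integral, and the line can then be moved to $\mathbb R$. The claim follows from (2.1) and
$$\int_0^\infty\log\frac{1+t^2}{1+\xi^2}\,\frac{dt}{t^2-\xi^2}=\frac{\pi\arctan\xi}\xi.\qquad∎$$

### Appendix B: Proof of Lemma 4

(a) The operator $P$ is the compression to $W$ of a Fourier multiplier of modulus $\prod_a|\chi(w_a)|$. Since $|\chi(t)|\le e^{-c\min(t^2,1)}$ on $\mathbb R$, this modulus is at most $1-c\min(|w|^2,1)$.

(b) Translation by a vector $v$ of length $d\ge1$ gives $\|f(\cdot+v)-f\|^2\le4d^2\mathcal E(f)$, the norm being taken on the cylinder. Let $v$ move the $a$th coordinate to the right by $d$. Then $f(x+v)=0$ whenever $u_a\le d$. Now sum over $a$.

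(c) Extend each $\Phi_q$ to $\mathbb R^n$ by its formula, and put $\tilde f=\sum_q\langle\Phi_q,f\rangle\Phi_q$. Then $|\tilde f|$ is invariant under permutations and under translations by $R\mathbb Z^n$. The set $W/\sigma$ is a fundamental domain of the group they generate.

Let $x$ be uniform on $W/\sigma$, and let $x'-x$ be an independent standard normal vector. Put
$$I_1=\mathbb E\,|f(x')-f(x)|^2\mathbf 1\{x'\in W\},\qquad I_2=\mathbb E\,|f(x)|^2\mathbf 1\{x'\notin W\}.$$
The normal kernel is symmetric and invariant under the group. Hence $\mathbb E|\tilde f(x')|^2\mathbf 1\{x'\notin W\}=I_2$, and
$$2\sum_q(1-e^{-\delta^2|q|^2/2})|\langle\Phi_q,f\rangle|^2=\mathbb E|\tilde f(x')-\tilde f(x)|^2\le I_1+4I_2.$$
On the other hand,
$$I_1+2I_2=2\int(1-e^{-|w|^2/2})|\hat f|^2(dw)\le2\mathcal E(f).\qquad∎$$

### Appendix C: Derivation of Corollaries 1 and 2

In the variable $x=h+ik$, equation (2.7) reads $\int x\,d\nu=h$. By (2.2), a first-order change $v$ of $\log y$ preserves this equation exactly when $\int(v/x)\,d\nu_0=0$.

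*Corollary 1.* At order $\delta$, equation (2.6) gives
$$v=c_1-\omega(h-x)+\tfrac16\mathbb E\varepsilon_1^3\,(h-x)^3.$$
Using $m_{-1}=1/\mu'$, $m_0=1$, $m_1=h$ and $m_2=2\mu$, we obtain
$$c_1=\omega(h-\mu')+\tfrac16\mathbb E\varepsilon_1^3\,(2\mu\mu'-h^3).$$
It remains to note that $h-\mu'=\Lambda'(h)$.

*Corollary 2.* Here $V(t)/V(\xi)=(1-e^{-w})/w$ with $w=t^2-\xi^2$, so $\Theta$ depends only on $\xi$. Differentiate (2.1), integrate by parts in $t$, and compare with (2.5):
$$\frac{d\Theta}{d\xi}=\frac4\pi\int_0^\infty\Big(\frac1w-\frac1{e^w-1}\Big)dt=2\sqrt2\,m_1'(-\xi^2).$$
By (2.4),
$$\Theta(k,k')=\omega_1(k-k')+\omega_3(k-k')^3+\omega_5(k-k')^5+\dots,$$
which is a form of the series of Chang and Peres [4].

Since $\int d\nu=1$ and $\int k\,d\nu=0$, the linear term adds exactly $i\omega_1\delta k$ to $\log y$. This replaces $h$ by $h_L$. The other terms are $O(\delta^3)$, so modulo $\delta^6$ they act only to first order. At the barrier $h_L$ they give
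$$v=\log z-\Lambda(h_L)+\int\big[-\omega_3\delta^3(x-x')^3+\omega_5\delta^5(x-x')^5\big]d\nu_0(x').$$
By Lemma 1,
$$\iint\frac{(x-x')^3}x\,d\nu_0(x)\,d\nu_0(x')=8\mu-3m_1^2-m_{-1}m_3,$$
$$\iint\frac{(x-x')^5}x\,d\nu_0(x)\,d\nu_0(x')=64\mu^2-15m_1m_3-m_{-1}m_5.$$
The condition $\int(v/x)\,d\nu_0=0$ and Theorem 1 now give (2.8). ∎
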